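# Frozen Scores in Sequential Logistic PCA: Lower Bounds on the Number of Components for Worst-Case Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Logistic PCA (SLPCA) gives each arriving binary vector a score that is never revised. We ask how many components a method of this kind needs in order to match the global optimum of batch Logistic PCA. We consider worst-case, possibly non-stationary streams with $P$ variables and sign rank at most $r$. The method may use randomness and unlimited computation, and may choose its loadings in hindsight. If the data arrive in $D$ blocks and each block is scored on arrival, the number of components needed to handle every $P$ is exactly $r$ for $r\le2$ and exactly $(r-1)D+1$ for $r\ge3$. Methods that score one row at a time need $\Omega(\log P/\log\log P)$ components at rank three. For every constant $c$, there is a fixed rank at which they need more than $(\log P)^c$ components for large $P$. Below these bounds, a positive loss gap remains however long the stream is.

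## I. Introduction

Dimensional reduction of a stream replaces each observation by a short score when it arrives. All scores, old and new, must later be decoded by one loading matrix. For binary data, a standard batch model is Logistic PCA (LPCA) [2], [3].

Kang and Spanos [1] introduced its sequential version, SLPCA. Their Theorem 1 states that the loss of the stored scores under the final loadings converges to the batch loss. Their Theorem 2 places a regret function within a constant of that loss. They apply the method to possibly non-stationary data, and suggest that a redesigned algorithm might converge better. The analysis in [4], on which they draw, assumes i.i.d. data, as does the later asymptotic analysis of categorical streams in [5].

For squared loss, extra components compensate for freezing the scores even on arbitrary streams. Boutsidis, Garber, Karnin and Liberty [6] obtain additive error $\epsilon\|X\|_F^2$ with $r\cdot\mathrm{poly}(1/\epsilon)$ components. Bhaskara, Lattanzi, Vassilvitskii and Zadimoghaddam [7] obtain multiplicative guarantees. For logistic loss, the relevant notion is sign rank. Its lower bounds [8]–[10] concern a matrix given in advance, so they cannot separate sequential from batch methods. Irrevocable representations have been studied for partial orders [11], but we know of no earlier separation of this kind for sign rank.

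In this work, we prove limits that apply to every redesign of SLPCA that keeps its scores frozen. From rank three on, it is optimal in the worst case to start new components for each block and share only one coordinate. Moreover, no number of components of the form $f(r)(\log P)^c$, with $c$ an absolute constant, suffices to match the batch loss. The hard streams are non-stationary, so these results do not address i.i.d. data.

Section II defines the class of algorithms. Section III gives the upper bounds, a general lower-bound criterion and the theorems. Section IV constructs the hard streams, and Section V concludes. The criterion is proved in the Appendix.

## II. Algorithm Framework

We write the data as $X=(x_{tj})\in\{-1,1\}^{N\times P}$, with one observation per row. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

### A. Batch Logistic PCA (BLPCA)

For a score $a$ and a loading matrix $V$ with rows $v_j$, the loss on row $t$ is

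$$h_t(a,V)=\sum_{j=1}^P\log\bigl(1+\exp(-x_{tj}\,a\cdot v_j)\bigr).$$

Fix $\gamma,\lambda>0$. Rank-$r$ BLPCA is a global minimizer $(A^*,V^*)$ of

$$\sum_{t=1}^N h_t(a_t,V)+\frac\gamma2\|A\|_F^2+\frac\lambda2\|V\|_F^2 \tag{1}$$

over $A\in\mathbb R^{N\times r}$, with rows $a_t$, and $V\in\mathbb R^{P\times r}$.

**Definition 1 (Sign Rank).** A *representation* of $X$ in $\mathbb R^r$ consists of vectors $a_t,v_j\in\mathbb R^r$ with $x_{tj}\,a_t\cdot v_j>0$ for all $t,j$. The *sign rank* of $X$ is the least $r$ for which one exists.

### B. Sequential Methods with Frozen Scores

**Definition 2 (Coder).** Divide the rows into $D$ consecutive blocks. A *$D$-block coder of width $d\ge1$* reads the blocks in order. After reading a block, and before seeing the next, it outputs a final score $\tilde a_t\in\mathbb R^d$ for each row of that block. A *sequential coder* does this after every row.

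Coders may be randomized and have unlimited time and memory. They may know $N$, $P$, $r$, the block boundaries and the distribution of the input. A sequential coder is a $D$-block coder for every division into $D$ blocks, so all our lower bounds apply to it.

**Example 1.** SLPCA is a sequential coder of width $r$. It computes $\tilde a_t$ by regularized logistic regression on the current loadings, and then updates the loadings by a gradient step.

**Example 2.** For squared loss and data of ordinary rank $r$, freezing costs nothing. Gram–Schmidt orthogonalization gives each arriving row exact coordinates in $\mathbb R^r$.

## III. Convergence Analysis

### A. Evaluation Functions

Following [1], we compare

$$C_N=\frac1N\sum_t h_t(a_t^*,V^*),\qquad \widehat C_N=\inf_{V\in\mathbb R^{P\times d}}\frac1N\sum_t h_t(\tilde a_t,V).$$

In [1], the second function is evaluated at the algorithm's final loadings. Taking the infimum only strengthens a lower bound.

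The regret function of [1] evaluates row $t$ under loadings updated after that row was seen. A redesigned method can make it arbitrarily small by copying a large multiple of the row into the loadings. We therefore study $\widehat C_N$.

Call column $j$ *lost* if no $v$ satisfies $x_{tj}\,\tilde a_t\cdot v>0$ for all $t$. If no column is lost, scaling the loadings gives $\widehat C_N=0$. Each lost column contributes at least $\log2$ to $N\widehat C_N$.

Let $d^*(r,D)$ be the least width at which $D$-block coders can guarantee $\widehat C_N=0$ on all matrices of sign rank at most $r$, for all sizes and all divisions into $D$ blocks. Also define

$$\mathrm{Gap}_{N,P}(r,d,D)=\sup\ \inf\ \mathbb E\,\widehat C_N .$$

The supremum is over divisions into $D$ blocks and distributions on $N\times P$ matrices of sign rank at most $r$. The infimum is over $D$-block coders of width $d$. In particular, the input does not adapt to the coder. The first lemma shows that the batch loss on such inputs vanishes.

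### B. Upper Bounds

**Lemma 1.** *Fix $P,r,\gamma,\lambda$. Uniformly over $X$ of sign rank at most $r$, we have $C_N=O(\log N/\sqrt N)$.*

*Proof.* There are finitely many possible sets of distinct rows. Hence, for some $B=B(P,r)$, every such $X$ has a representation with $x_{tj}\,a_t\cdot v_j\ge1$, $\|a_t\|\le B$ and $\|V\|_F\le B$. Multiply the scores by $N^{-1/4}\sqrt{\log N}$ and the loadings by $N^{1/4}\sqrt{\log N}$. Then (1) is at most $P+\frac12(\gamma+\lambda)B^2\sqrt N\log N$, and this bounds $NC_N$. ∎

**Lemma 2.** *On matrices of sign rank at most $r$, the value $\widehat C_N=0$ is attained by*

*(a) a $D$-block coder of width $(r-1)D+1$;*

*(b) a sequential coder of width $r$, if $r\le2$.*

*Proof.* (a) When block $s$ arrives, choose a representation in $\mathbb R^r$ of that block together with row 1. Change basis so that row 1 has vector $(1,0,\dots,0)$. Rescale each column vector by a positive number so that its first coordinate is $x_{1j}$.

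This coordinate is now the same for all blocks. Put the first coordinate of each score in a shared position, put the other $r-1$ in positions reserved for block $s$, and put zeros elsewhere. Concatenating the column vectors in the same way represents $X$.

(b) If $r=1$, each row is plus or minus row 1, and we use that sign as its score.

Let $r=2$. By flipping columns, we may assume that row 1 is all ones. As in (a), some representation has $v_j=(z_j,1)$. Each nonconstant row therefore splits the columns into an *upper set* $\{j:z_j>\tau\}$ and its complement. Reflecting the $z_j$ if necessary, assume that the positive set $U_0$ of the first nonconstant row is an upper set.

Upper sets form a chain under inclusion. The complement of a nonempty proper upper set is incomparable with $U_0$, since it contains a column with minimal $z_j$ and omits one with maximal $z_j$. So the coder can identify the upper set $U$ of each nonconstant row without knowing the $z_j$.

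The coder assigns each new $U$ a real number $\tau(U)$, with larger sets receiving strictly smaller numbers. It outputs $\pm(1,-\tau(U))$, according to the sign of the row on $U$. Constant rows receive $(0,\pm1)$. At the end, for each $j$, the sets containing $j$ have smaller numbers than the sets omitting $j$. Choose $z'_j$ strictly above the former numbers and strictly below the latter, and use the loading $(z'_j,1)$. ∎

### C. Lower Bounds

Our criterion compares two quantities: the fresh signs that a block shows on a set of columns, and the relevant scores that the coder is still free to choose.

**Definition 3 (Probe System).** Consider a random sign matrix of fixed size, with a fixed division into $D$ blocks, whose first row is all ones. For each column $j$ and block $s$, fix $k$ rows of that block, called the *probes* of $j$. Let $b_s(j)\in\{-1,1\}^k$ be the entries of column $j$ in these rows.

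For $0<\theta\le1$, this is a *$(k,\theta)$-system* if, for each $s$, the columns have a fixed partition into *test sets* $T$ such that:

1. The vector $(b_s(j))_{j\in T}$ is uniform on $\{-1,1\}^{k|T|}$ and independent of blocks $1,\dots,s-1$.
2. Row 1 and the probes of the columns of $T$ in blocks $s,\dots,D$ comprise at most $\theta|T|$ distinct rows.

Condition 2 allows the *earlier* probes of $T$ to be numerous. A batch method can adjust their scores to the new signs, but a coder has already frozen them.

**Lemma 3.** *Let $K=kD\ge2$, $1\le d\le K$ and $0<p\le\Pr[\mathrm{Bin}(K,\frac12)\ge d]$. On a $(k,\theta)$-system with*

$$\theta\le\frac{p^4}{256K^6}, \tag{2}$$

*every $D$-block coder of width $d$ loses, in expectation, at least a fraction $p/2$ of the columns.*

The proof is in the Appendix.

**Lemma 4.** *Suppose that the system in Lemma 3 has $Q$ columns, at most $Q$ rows, and sign rank at most $r$ almost surely. Then, for all $N,P\ge Q$,*

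$$\mathrm{Gap}_{N,P}(r,d,D)\ge\frac{pP}{12Q}.$$

*Proof.* Form an $N\times P$ matrix by repeating each row at least $\lfloor N/Q\rfloor$ times within its block, and each column at least $\lfloor P/Q\rfloor$ times. The sign rank is unchanged.

Fix a coder for this matrix. For each $i\le\lfloor N/Q\rfloor$, its scores on the $i$-th copies of the rows define a coder for the original system. Apply Lemma 3 to each of these coders. Since the infimum of a sum is at least the sum of the infima,

$$N\,\mathbb E\widehat C_N\ge\Bigl\lfloor\frac NQ\Bigr\rfloor\Bigl\lfloor\frac PQ\Bigr\rfloor\frac{pQ}2\log2\ge\frac{NPp\log 2}{8Q}\ge\frac{NPp}{12Q}.\qquad∎$$

**Theorem 1.** *For every $D\ge1$,*

$$d^*(r,D)=\begin{cases}r,& r\le2,\\ (r-1)D+1,& r\ge3.\end{cases}$$

*If $r\ge3$ and $d\le(r-1)D$, there are $\delta>0$ and $Q$, depending only on $r$ and $D$, such that $\mathrm{Gap}_{N,P}(r,d,D)\ge\delta P$ for all $N,P\ge Q$.*

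**Theorem 2.** *Let $r\ge3$, $K=(r-1)D$, $d\le K/2$ and $Q=(5K)^{12D}$. For all $N,P\ge Q$,*

$$\mathrm{Gap}_{N,P}(r,d,D)\ge\frac{P}{24Q}. \tag{3}$$

**Theorem 3.** *Let $\ell,n\ge2$ be integers. Then (3) also holds for all $N,P\ge Q$ when*

$$r=(80\ell)^\ell,\qquad D=n^\ell,\qquad d\le D/2,\qquad Q=n^{196\ell^4n^5}.$$

These theorems are proved in Section IV. To interpret them, let $d_{\rm seq}(r,P)$ be the least width at which sequential coders can make $\mathbb E\widehat C_N\to0$ as $N\to\infty$, uniformly over matrices with $P$ columns and sign rank at most $r$. By Lemma 1, this is the width needed to converge to the batch loss. Using each row as its own score gives $d_{\rm seq}(r,P)\le P$.

**Corollary 1.** *As $P\to\infty$,*

$$d_{\rm seq}(3,P)=\Omega\!\left(\frac{\log P}{\log\log P}\right),$$

*and, for every fixed $\ell\ge2$,*

$$d_{\rm seq}\bigl((80\ell)^\ell,P\bigr)\ge(\log P)^{\ell/5-o(1)}.$$

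*Proof.* Theorem 2 with $r=3$ and $D=d$ excludes every $d$ with $(10d)^{12d}\le P$. In Theorem 3, take the largest $n$ with $196\ell^4n^5\log n\le\log P$. ∎

Thus the convergence stated in Theorem 1 of [1] cannot hold for arbitrary streams under any redesign with frozen scores. Since $C_N\to0$ on the hard streams, no constant multiplicative approximation is possible below these widths either.

## IV. Hard Binary-State Systems

In both constructions, the batch representation stores later blocks at larger scales. The score of an early row then depends on signs that the stream has not yet shown.

### A. Nested Grids

Let $k=r-1\ge2$, $K=kD$ and $n\ge\max(K,7)$. Define

$$\mathcal G=[n]^2\times\{0\}^{k-2}\subset\mathbb R^k,\qquad \xi(z)=\frac{z_1+nz_2}{n+1}.$$

The functional $\xi$ is injective on $\mathcal G$, and $\xi(\mathbf 1)=1$ for $\mathbf 1=(1,\dots,1)$. A *label* is a pair $(i,\alpha)$, where $i\in[k]$ and $\alpha$ is a value of the $i$-th coordinate on $\mathcal G$. There are $2n+k-2$ labels.

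The columns are the tuples $j=(c_1,\dots,c_D)\in\mathcal G^D$. For every nonempty suffix $(c_s,\dots,c_D)$, draw an independent uniform vector $\beta(c_s,\dots,c_D)\in\{-1,1\}^k$.

Block $s$ has a row $(y,i,\alpha)$ for every $y=(y_{s+1},\dots,y_D)\in\mathcal G^{D-s}$ and every label $(i,\alpha)$. Its entry in column $j$ is defined as follows.

- If $(c_{s+1},\dots,c_D)\ne y$, it is $\operatorname{sign}\xi(c_u-y_u)$, where $u$ is the largest index with $c_u\ne y_u$.
- If $(c_{s+1},\dots,c_D)=y$ and $(c_s)_i\ne\alpha$, it is $\operatorname{sign}((c_s)_i-\alpha)$.
- Otherwise, it is $\beta(c_s,\dots,c_D)_i$.

We add an all-ones row at the start of block 1.

**Lemma 5.** *This matrix has sign rank at most $k+1$.*

*Proof.* We find points $w_j\in\mathbb R^k$ and, for each row $(y,i,\alpha)$, an affine function $\psi$ whose signs at these points give the row. We also require its *slope* $\psi(\mathbf 1)-\psi(0)$ to be positive. The added row is given by the constant function, so this proves the lemma.

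We use induction on $D$. For $D=0$ there is one column and there are no such rows.

For $D\ge1$ and $c\in\mathcal G$, consider the columns with $c_D=c$ and the rows of blocks $s<D$ with $y_D=c$. They form an instance of depth $D-1$. Take its points $w'_j$ and functions $\psi'$ from the induction hypothesis.

Put $q_c=c+\eta\beta(c)$, with $0<\eta<1$ so small that the numbers $\xi(q_c)$ have the same strict order as the numbers $\xi(c)$. For $\epsilon>0$, define

$$Mz=\epsilon^2\xi(z)\mathbf 1+\epsilon\bigl(z-\xi(z)\mathbf 1\bigr),\qquad w_j=q_{c_D}+Mw'_j.$$

The inverse of $M$ is obtained by replacing $\epsilon$ with $1/\epsilon$.

For the row of block $D$ with label $(i,\alpha)$, use $\psi(z)=z_i-\alpha$. It has slope 1 and the required sign at every $q_c$. It therefore has the required sign at every $w_j$ when $\epsilon$ is small.

For a row of the subinstance $c$, whose function $\psi'$ has slope $\sigma>0$, use

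$$\psi(z)=\psi'\bigl(M^{-1}(z-q_c)\bigr).$$

Its slope is $\sigma/\epsilon^2>0$. If $c_D=c$, then $\psi(w_j)=\psi'(w'_j)$. If $c_D\ne c$, then

$$\psi(w_j)=\sigma\epsilon^{-2}\,\xi(q_{c_D}-q_c)+O(\epsilon^{-1}).$$

For small $\epsilon$ this has the sign of $\xi(c_D-c)$, as required. There are finitely many conditions, so one $\epsilon$ satisfies them all. ∎

**Proof of Theorems 1 and 2.** As the probes of $j$ in block $s$, take the rows $\bigl((c_{s+1},\dots,c_D),i,(c_s)_i\bigr)$ for $i\in[k]$. Then $b_s(j)=\beta(c_s,\dots,c_D)$.

A test set for block $s$ is obtained by varying $c_s$ and fixing the other coordinates. It has $n^2$ columns. Their vectors $b_s(j)$ are independent and uniform, and earlier blocks involve only the vectors $\beta$ of longer suffixes. This gives condition 1.

In each later block, all columns of the test set share the same $k$ probes. The number of rows in condition 2 is therefore at most

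$$1+(2n+k-2)+k(D-1)\le3n.$$

So we have a $(k,3/n)$-system. It has $Q=n^{2D}$ columns and at most $1+6n^{2D-1}\le Q$ rows.

For $d\le K$, take $p=2^{-K}$ and $n=768K^6\,16^K$. Then (2) holds, and Lemma 4 gives the lower bounds of Theorem 1 for $r\ge3$. For $r\le2$, the lower bound follows from any matrix of sign rank exactly $r$. Lemma 2 gives the matching upper bounds.

For $d\le K/2$, take $p=1/2$ and $n=(5K)^6\ge12288K^6$. Again (2) holds, and Lemma 4 gives Theorem 2. ∎

### B. Overlapping Groups of Coordinates

Nested grids use one coordinate of the column index per block, so they have only $O(\log P)$ blocks. To obtain more, we let blocks use slightly overlapping groups of coordinates. Sets with small intersections are used as in the designs of Nisan and Wigderson [12]. Restricting polynomials to cosets of roots of unity is an idea from locally decodable codes [13].

Fix $\ell,n\ge2$ and put

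$$\kappa=14\ell,\qquad L=\ell\kappa,\qquad q=Ln^3.$$

Index the $D=n^\ell$ blocks by the words in $[n]^\ell$, in lexicographic order. Let $\mathrm{pre}(u)$ be the set of the $\ell$ nonempty prefixes of $u$, and let

$$\mathrm{cov}(s)=\{s\}\cup\{(s_1,\dots,s_{l-1},a):\ l\in[\ell],\ s_l<a\le n\}.$$

By the definition of lexicographic order,

$$\mathrm{cov}(s)\cap\mathrm{pre}(u)\ne\emptyset\iff u\ge s. \tag{4}$$

The *type* of a nonempty word is the pair consisting of its length and its last letter. Words in $\mathrm{pre}(u)$ have distinct types, and so do words in $\mathrm{cov}(s)$.

Let $\Omega=[\ell]\times[n]\times[\kappa]\times[n]\times[q]$. Its size is $L^2n^5=196\ell^4n^5$. For a word $\nu$ of type $(l,a)$ and for $i\in[\kappa]$, define

$$E_{\nu,i}=\{(l,a,i,\alpha,\phi(\nu,i,\alpha)):\alpha\in[n]\}\subset\Omega,$$

ordered by $\alpha$. The values $\phi(\nu,i,\alpha)\in[q]$ are chosen next. If $W$ is a set of words of distinct types, the sets $E_{\nu,i}$ with $\nu\in W$ and $i\in[\kappa]$ are disjoint. Write $E(W)$ for their union.

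**Lemma 6.** *One can choose $\phi$ so that $|E(\mathrm{cov}(s))\cap E(\mathrm{pre}(u))|<\ell$ whenever $s>u$.*

*Proof.* Choose all values independently and uniformly, and fix $s>u$. The set $E(\mathrm{pre}(u))$ has $Ln$ elements. The element indexed by $(\nu,i,\alpha)$ lies in $E(\mathrm{cov}(s))$ only if $\mathrm{cov}(s)$ contains a word $\nu'$ of the same type with $\phi(\nu',i,\alpha)=\phi(\nu,i,\alpha)$.

There is at most one candidate $\nu'$, and $\nu'\ne\nu$ by (4). These events involve disjoint sets of variables, and each has probability at most $1/q$. The probability that at least $\ell$ occur is at most $(Ln/q)^\ell=D^{-2}$. There are fewer than $D^2$ pairs $s>u$. ∎

Fix such a $\phi$. Let $\mu_n$ be the group of complex $n$-th roots of unity. The columns are the elements of $Z=\mu_n^\Omega$, a group under coordinatewise multiplication. For $W$ as above, let $Z(W)$ be the subgroup of vectors that are constant on each $E_{\nu,i}$ with $\nu\in W$ and equal to 1 outside $E(W)$. Thus $Z(W)\cong\mu_n^{W\times[\kappa]}$.

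For each $s$ and each $e\in\{0,\dots,n-1\}^{\mathrm{cov}(s)\times[\kappa]}$, let $\chi_{s,e}(z)$ be the product, over all pairs $(\nu,i)$, of the first $e_{\nu,i}$ coordinates of $z$ in $E_{\nu,i}$. This is a multilinear monomial in the coordinates $E(\mathrm{cov}(s))$. With independent standard complex Gaussians $\omega_{s,e}$, define

$$g_s(z)=\operatorname{Re}\sum_e\omega_{s,e}\,\chi_{s,e}(z),\qquad z\in\mathbb C^\Omega.$$

Almost surely, no $g_s$ vanishes at any point of $Z$.

Block $u$ has one row for each coset $\Gamma$ of $Z(\mathrm{pre}(u))$. Its entry in column $z$ is $\operatorname{sign}g_u(z)$ if $z\in\Gamma$, and $-1$ otherwise. We add an all-ones row at the start of the first block.

**Lemma 7.** *Almost surely, this matrix has sign rank at most $(80\ell)^\ell$.*

*Proof.* Choose positive weights $B_u$ successively so that

$$B_u|g_u(z)|>\sum_{s<u}B_s|g_s(z)|\qquad\text{for all }z\in Z. \tag{5}$$

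Put $f=\sum_sB_sg_s$.

Consider a row $\Gamma$ of block $u$, and fix $z^0\in\Gamma$. Let $A_\Gamma\subset\mathbb C^\Omega$ consist of the vectors obtained from $z^0$ by multiplying each group of coordinates $E_{\nu,i}$, $\nu\in\mathrm{pre}(u)$, by an arbitrary complex number. This is a real affine space of dimension $2L$, and $A_\Gamma\cap Z=\Gamma$.

If $s>u$, Lemma 6 shows that fewer than $\ell$ variables of $g_s$ vary on $A_\Gamma$. By multilinearity, $g_s$ restricts to a real polynomial of degree less than $\ell$ on $A_\Gamma$.

Choose one real linear map $\pi:\mathbb C^\Omega\to\mathbb R^{2L+1}$ that is injective on the affine hull of $A_\Gamma\cup\{z\}$, for every row $\Gamma$ and every $z\in Z$. A generic map works, since there are finitely many such hulls and each has dimension at most $2L+1$.

Let $\Delta_\Gamma(y)$ be the squared distance from $y$ to $\pi(A_\Gamma)$. It is a quadratic polynomial, and $\Delta_\Gamma\circ\pi$ is zero on $\Gamma$ and positive on $Z\setminus\Gamma$. By injectivity on $A_\Gamma$, there is also a polynomial $R_\Gamma$ of degree less than $\ell$ with

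$$R_\Gamma\circ\pi=\sum_{s>u}B_sg_s\quad\text{on }A_\Gamma.$$

Now consider

$$f-R_\Gamma\circ\pi-\Lambda\,\Delta_\Gamma\circ\pi. \tag{6}$$

On $\Gamma$ it equals $\sum_{s\le u}B_sg_s$, which has the sign of $g_u$ by (5). For large $\Lambda$, it is negative on $Z\setminus\Gamma$. Its signs therefore give the row $\Gamma$.

All functions (6), and the constant function, lie in the span of $f$ and the monomials of degree at most $\ell$ in $\pi(z)$. Since $2L+1+\ell\le29\ell^2$, this span has dimension at most

$$1+\binom{2L+1+\ell}{\ell}\le1+(29\mathrm e\,\ell)^\ell\le(80\ell)^\ell.\qquad∎$$

**Proof of Theorem 3.** The single probe of column $z$ in block $u$ is the coset containing $z$. Thus $k=1$, $K=D$ and $b_u(z)=\operatorname{sign}g_u(z)$. The test sets for block $s$ are the cosets $T$ of $Z(\mathrm{cov}(s))$.

Write the points of $T$ as $z^0\zeta$, where $\zeta$ takes the value $\zeta_{\nu,i}\in\mu_n$ on $E_{\nu,i}$. Then

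$$\chi_{s,e}(z^0\zeta)=\chi_{s,e}(z^0)\prod_{\nu,i}\zeta_{\nu,i}^{\,e_{\nu,i}}.$$

Hence the square matrix $(\chi_{s,e}(z))_{z\in T,e}$ is a Fourier matrix with its columns multiplied by numbers of modulus one. It is a multiple of a unitary matrix. The values $g_s(z)$, $z\in T$, are therefore independent centered Gaussians. They are also independent of the earlier blocks, which gives condition 1.

For $u\ge s$, (4) shows that $Z(\mathrm{cov}(s))$ and $Z(\mathrm{pre}(u))$ share a subgroup $Z(\{\nu\})$ of size $n^\kappa=D^{14}$. So $T$ meets at most $|T|D^{-14}$ cosets of $Z(\mathrm{pre}(u))$, and $|T|\ge D^{14}$. Condition 2 holds with

$$\theta=(D+1)D^{-14}\le2D^{-13}\le2^{-12}D^{-6},$$

where the last step uses $D\ge4$. This is (2) for $p=1/2$.

The system has $Q=n^{|\Omega|}$ columns and $1+DQn^{-L}\le Q$ rows. Lemmas 4 and 7 complete the proof. ∎

## V. Conclusion

On streams of sign rank at most $r$, freezing the scores costs nothing for $r\le2$. For $r\ge3$ and unrestricted $P$, each additional block costs exactly $r-1$ components in the worst case. For sequential methods, no function of the rank times a fixed power of $\log P$ suffices to converge to the batch loss.

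The gaps proved here do not decrease with $N$, but they are small per entry: at rank three and width $d$, Theorem 2 gives $(10d)^{-12d}/24$. We have not determined the best possible gap. We also leave open whether $d_{\rm seq}(r,P)$ is polylogarithmic in $P$ for each fixed $r$. If it is, Corollary 1 shows that the exponent must grow with $r$.

## Appendix: Proof of Lemma 3

We use Pinsker's inequality and two classical counts.

- **Sign patterns** [14, Theorem 6.2.1]. If $M\ge m\ge2$, then $M$ real polynomials of degree at most $K$ in $m$ variables have at most $(50KM/m)^m$ sign patterns in $\{-1,0,1\}^M$. The use of such counts for sign rank is due to Alon, Frankl and Rödl [8].
- **Cells** [15]. For a real $(K+1)\times d$ matrix $A$, at most $2\sum_{i<d}\binom Ki$ vectors in $\{-1,1\}^{K+1}$ have the form $\operatorname{sign}(Av)$.

Condition on the coder's random choices, so that it is deterministic. For a column $j$, let $A(j)$ be the $(K+1)\times d$ matrix of the scores of row 1 and of the probes of $j$. Let $O(j)$ list the signs of all square minors of $A(j)$. Write $b(j)=(b_1(j),\dots,b_D(j))$. By condition 1, $b(j)$ is uniform on $\{-1,1\}^K$.

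**Step 1: $O(j)$ determines which patterns can be decoded.** Let

$$F=\{\sigma\in\{-1,1\}^K:\ \operatorname{sign}(A(j)v)=(1,\sigma)\text{ for some }v\}.$$

By Gordan's theorem, $\sigma\notin F$ exactly when the rows of $A(j)$ have a nonzero linear dependency whose nonzero coefficients agree in sign with $(1,\sigma)$. Such a dependency can be chosen with support a minimal dependent set. By Cramer's rule, the signs of the minors determine these sets and, up to a global sign, the signs of their dependencies.

Hence $F=F(O(j))$ is a function of $O(j)$. The cell count and the symmetry $v\mapsto-v$ give

$$|F(O(j))|\le\sum_{i<d}\binom Ki\le(1-p)2^K. \tag{7}$$

Column $j$ is lost whenever $b(j)\notin F(O(j))$.

**Step 2: the minors have little entropy given the past.** Fix a block $s$ and one of its test sets $T$. Let $X_{<s}$ denote the earlier blocks, and put $O(T)=(O(j))_{j\in T}$. Let $\rho$ be the number of rows in condition 2, so that $1\le\rho\le\theta|T|$.

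Given $X_{<s}$, the scores of all earlier probes are constants. This is where we use that scores are frozen. The other entries of the matrices $A(j)$, $j\in T$, are among $d\rho$ real variables. Add dummy variables to reach $m=K\rho\ge2$.

The list $O(T)$ is then a sign pattern of at most $M=2^{2K+1}|T|$ polynomials of degree at most $K$. Writing $H$ for entropy, we obtain

$$
\begin{aligned}
H(O(T)\mid X_{<s})&\le K\rho\log\frac{100\cdot4^K|T|}{\rho}\\
&\le K\theta|T|\log\frac{100\cdot4^K}{\theta}\\
&\le5K^2\sqrt\theta\,|T|.
\end{aligned}\tag{8}
$$

The second line uses monotonicity in $\rho\le|T|$. The third uses $\log(100\cdot4^K)\le4K$ and $\log(1/\theta)\le\theta^{-1/2}$.

**Step 3: the minors are nearly independent of the signs.** Put $b_s(T)=(b_s(j))_{j\in T}$. Conditioning reduces entropy, so subadditivity, condition 1 and (8) give

$$
\begin{aligned}
\sum_{j\in T}H\bigl(b_s(j)\mid X_{<s},O(j)\bigr)
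&\ge H\bigl(b_s(T)\mid X_{<s},O(T)\bigr)\\
&\ge H\bigl(b_s(T)\mid X_{<s}\bigr)-H\bigl(O(T)\mid X_{<s}\bigr)\\
&\ge|T|\bigl(k\log2-5K^2\sqrt\theta\bigr).
\end{aligned}\tag{9}
$$

Since $X_{<s}$ determines $b_1(j),\dots,b_{s-1}(j)$, the chain rule for mutual information gives

$$I\bigl(b(j);O(j)\bigr)\le\sum_{s=1}^D\Bigl[k\log2-H\bigl(b_s(j)\mid X_{<s},O(j)\bigr)\Bigr].$$

Sum over the columns. For each $s$, apply (9) to every test set of its partition. By (2), the average of $I(b(j);O(j))$ over the columns is at most

$$5DK^2\sqrt\theta\le5K^3\sqrt\theta\le\frac{5p^2}{16}.$$

**Step 4: many columns are lost.** If $b(j)$ and $O(j)$ were independent, (7) would give $b(j)\notin F(O(j))$ with probability at least $p$. Pinsker's inequality therefore yields

$$\Pr[j\text{ is lost}]\ge p-\sqrt{I(b(j);O(j))/2}.$$

By concavity of the square root, the expected fraction of lost columns is at least $p-p\sqrt{5/32}\ge p/2$. Averaging over the coder's random choices completes the proof. ∎
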